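# On the Failure of Thom's Gradient Conjecture for Large Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convergent gradient flow of an analytic function approaches its limit from a definite direction. This is Thom's gradient conjecture, proved by Kurdyka, Mostowski and Parusiński. We ask whether gradient descent has the same property, allowing for period-two oscillations and discarding a null set of learning rates and initializations. The answer is negative. We give one least-squares problem with five parameters on which, for *every* learning rate, an open set of initializations converges to a global minimizer lying exactly at the edge of stability. For almost all of them, the direction of approach has no limit, even after subsampling or local averaging, and the loss spikes infinitely often. We also show that on convex $L$-smooth polynomials with step size $2/L$, the direction of approach can simulate any polynomial differential equation.

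## 1. Introduction

Two estimators with the same training loss may have very different test errors, depending on the direction in which they deviate from the minimizer. This has motivated the study of the *directional bias* of gradient methods, and of its dependence on the learning rate (Nakkiran, 2020; Wu et al., 2021). Such a study presupposes that a limiting direction exists. This paper examines that premise for nonlinear models.

Let $F$ be a real analytic loss, and consider gradient descent with step size $\eta>0$:
$$\theta_{t+1}=\theta_t-\eta\nabla F(\theta_t). \tag{1}$$
When the iterates converge to a point $\theta^\star$ without reaching it, their *secants* are the unit vectors
$$d_t=\frac{\theta_t-\theta^\star}{\|\theta_t-\theta^\star\|}.$$
For the gradient flow, the secants always converge (Kurdyka et al., 2000). Two elementary examples show how this statement must be adjusted in discrete time.

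**Example 1 (Period two).** On a quadratic, the component of $\theta_t-\theta^\star$ along an eigenvector with eigenvalue $\lambda$ is multiplied by $1-\eta\lambda$ at each step. The factors of largest modulus determine the secant. With a large step size they may be negative, so that only $d_{2t}$ and $d_{2t+1}$ converge.

**Example 2 (An exceptional step size).** Take $F(z)=\frac12|z|^2-\frac13\mathrm{Re}(z^3)$ on $\mathbb C$, with $\eta=1$. The update is $z\mapsto\bar z^2$, and the argument of $z_t$ is chaotic. This relies on the linear part of the update cancelling at one value of $\eta$.

We therefore consider a weak form of the conjecture, which disregards both effects.

**Question.** *Let $F$ be analytic. For almost every pair $(\eta,\theta_0)$ for which the secants are defined, do $d_{2t}$ and $d_{2t+1}$ converge?*

No bound relating $\eta$ to the curvature is imposed. This matters in deep learning, where the *sharpness*, that is, the top eigenvalue of the Hessian, typically rises to $2/\eta$ and stays near it (Cohen et al., 2021).

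**Theorem 1 (Main result, informal).** *There is a least-squares loss on $\mathbb R^5$, with four quadratic residuals, that has the following property. For every $\eta>0$, gradient descent from a Gaussian initialization has positive probability of converging to a zero-loss solution with secants that converge along no arithmetic progression of times.*

**Remark (The step size is not tuned).** In our example, the sharpness of the limit is exactly $2/\eta$. One might expect this equality to be as exceptional as the cancellation in Example 2. However, the minimizers form a continuum with varying sharpness, and the algorithm itself selects the one that matches its step size.

**Summary of contributions.** We answer the Question in the negative (Theorem 2). The failure survives local averaging, so the iterates also depart from the sharpness-constrained flow that is used to model training at the edge of stability (Corollary 3 and Proposition 4). We then show that at the critical step size, neither convexity nor a monotone loss restores a limiting direction (Theorem 5).

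## 2. Related Work

**The gradient conjecture.** Kurdyka et al. (2000) proved that the secants of a convergent analytic gradient flow trace a curve of finite length. Choi and Hung (2024) extended the conjecture to evolution equations and showed that slowly converging trajectories obey an exact power law. Counterexamples are known for flows of convex functions that are not analytic at the limit (Bolte and Pauwels, 2022; Daniilidis et al., 2022). Our losses are polynomials, so the failure comes from the discretization.

**Directions of gradient descent.** For analytic losses, bounded iterates converge under a sufficient decrease condition (Absil et al., 2005). For quadratics, Beugnot et al. (2022) identify the dominant direction at small and large step sizes by comparing the accumulated attenuation of the eigencomponents. We use this comparison in Lemma 9, with eigenvalues that vary along the trajectory. The closest work is that of Bégout et al. (2026), who prove directional alignment for nonlinear losses in the generic case of a nondegenerate minimizer with simple spectrum. To our knowledge, the Question had not been answered for degenerate minimizers.

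**The edge of stability.** Damian et al. (2023) explain how one unstable eigenvalue stabilizes itself, and relate gradient descent to a trajectory constrained to have sharpness at most $2/\eta$. The central flows of Cohen et al. (2025) extend this description heuristically to several eigenvalues, and Berthier (2026) gives a perturbative derivation. Bursts of loss that reduce the sharpness are known as catapults (Lewkowycz et al., 2020). Our loss uses building blocks from this literature, namely products of two parameters (Ahn et al., 2023) and quadratic regression models (Agarwala et al., 2023).

**Techniques.** Our energy is of Lotka–Volterra type, like the potential of Damian et al. (2023). Volume expansion in logarithmic coordinates was used by Cheung and Piliouras (2019) to prove instability of learning in games. Theorem 5 adapts the classical cotangent lift of a vector field, which also appears in the universality results of Tao (2017).

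## 3. Main Result

### 3.1 Settings and notations

**The loss.** Write $\theta=(w,p_1,p_2,x_1,x_2)\in\mathbb R^5$, and define the linear forms
$$v=w-p_1-p_2,\qquad y=p_1-p_2 .$$
For a small constant $\varepsilon>0$, let
$$F(\theta)=(p_1x_1)^2+(p_2x_2)^2+h,\qquad h=\Big(\frac{v^2}{2}\Big)^2+\Big(\frac{2y^2}{\varepsilon}-2\varepsilon v^2\Big)^2. \tag{2}$$
This is the square loss of a model that is quadratic in its parameters, on four samples with zero labels.

**The role of each term.** The curvature along $x_j$ is $2p_j^2$. When $v>0$, the term $v^4/4$ pushes $p_1$ and $p_2$ upward and so raises the sharpness. The last term is a double well in $y$, with valleys at $y=\pm\varepsilon v$ and a ridge at $y=0$.

### 3.2 The Main Theorem

The following theorem is proved in Appendix A. We write $e=(0,1,-1,0,0)/\sqrt2$.

**Theorem 2 (No limiting direction, at any learning rate).** *Fix $\varepsilon>0$ smaller than an absolute constant, and let $F$ be given by (2). There exist $c,C>0$ and a nonempty open set $\Omega\subset\mathbb R^5$ such that the following holds for every $\eta>0$.*

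*(i) For every $\theta_0\in\eta^{-1/2}\Omega$, the iterates (1) converge to the global minimizer $\theta^\star=\eta^{-1/2}(2,1,1,0,0)$, whose Hessian is $\mathrm{diag}(0,0,0,2/\eta,2/\eta)$. For all large $t$,*
$$\frac1{2\sqrt{\eta t}}\le\|\theta_t-\theta^\star\|\le\frac1{\sqrt{\eta t}},\qquad F(\theta_t)\le\frac C{\eta^2t},\qquad \frac1t\sum_{k=t}^{2t-1}F(\theta_k)\le\frac C{\eta^2t^{3/2}} .$$

*(ii) For almost every $\theta_0\in\eta^{-1/2}\Omega$, each of the following two statements holds for infinitely many $t$:*
$$\langle e,d_k\rangle\ge c\ \text{ for all }k\in[t,(1+c)t],\qquad\quad \langle e,d_k\rangle\le-c\ \text{ for all }k\in[t,(1+c)t].$$

*(iii) For almost every $\theta_0\in\eta^{-1/2}\Omega$, we have $F(\theta_t)\ge c/(\eta^2t)$ for infinitely many $t$.*

**Corollary 3 (Subsampling and averaging).** *For the initializations in (ii), the secants converge along no increasing sequence of times with $t_{i+1}/t_i\to1$. Moreover, if $\bar\theta_t$ is any convex combination of $\theta_{t-W_t},\dots,\theta_t$ with $W_t=o(t)$, the secants of $\bar\theta_t$ do not converge.*

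*Proof.* For large $t$, the interval $[t,(1+c)t]$ contains one of the $t_i$, and it contains a whole averaging window. The two cones $\{z\ne0:\pm\langle e,z\rangle\ge c\|z\|\}$ are convex. Hence the subsampled and the averaged secants both visit each cone infinitely often. ∎

The set of pairs $(\eta,\theta_0)$ with $\sqrt\eta\,\theta_0\in\Omega$ is open. By Fubini's theorem, Corollary 3 answers the Question in the negative. It also implies Theorem 1.

### 3.3 Discussion

**Loss spikes.** By (i) and (iii), the loss exceeds its average over the next $t$ steps by a factor at least of order $\sqrt t$, infinitely often. The training curve is therefore not asymptotic to any power of $t$, even though the distance to the minimizer is of exact order $t^{-1/2}$.

**The null set.** Statement (ii) does not hold on all of $\Omega$. The subspace $\{p_1=p_2,\ x_1=x_2\}$ is invariant and meets $\Omega$, and $\langle e,d_t\rangle$ vanishes on it.

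**Scope.** The result is stable under changes of the learning rate and of the initialization. We do not claim stability under perturbations of the loss, which would generally remove the degeneracy of the minimizer. The theorem says nothing about limits whose sharpness is strictly below $2/\eta$, and we have not tried to make $\Omega$ large.

### 3.4 Sketch of proof for the main result

By homogeneity we may take $\eta=1$. The stability threshold for $x_j$ is then $p_j=1$.

**The edge confines the iterates.** The term $v^4/4$ raises $p_j$. When $p_j>1$, the oscillation of $x_j$ grows and pushes $p_j$ back down. An energy estimate shows that $|p_j-1|=O(\varepsilon t^{-1/2})$ for all time. In particular, the iterates stay close to the ridge $y=0$.

**The ridge expands volume.** In the coordinates $(w,p_1,p_2,\log|x_1|,\log|x_2|)$, the oscillations cannot contract volume, while the negative curvature of the ridge expands it. The volume available to the iterates tends to zero. Almost every trajectory must therefore spend a fixed fraction of infinitely many dyadic time intervals with $|y|$ of order $\varepsilon t^{-1/2}$.

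**Neither side of the ridge can prevail.** The ratio $|x_1/x_2|$ grows when $y>0$ and decays when $y<0$. The energy bounds this ratio, so the time average of $y$ is only of order $\varepsilon^2t^{-1/2}$. Excursions of both signs must occur.

## 4. Comparison with Constrained Flows and Convex Problems

### 4.1 The sharpness-constrained flow

Take $\eta=1$, and let $u=w-2$ and $s=(p_1-1,p_2-1)$. On the subspace $\{x_1=x_2=0\}$, the Hessian of $F$ is block diagonal, with blocks $\nabla^2h$, $2p_1^2$ and $2p_2^2$. Near $\theta^\star$, its sharpness is at most $2$ exactly when $s_1,s_2\le0$. The constrained description of the edge of stability thus leads to the gradient flow of $h$, projected onto $\{s_1,s_2\le0\}$.

**Proposition 4.** *Start this projected flow at a feasible point with $0<u<\varepsilon^3$ and $\|s\|\le4\varepsilon u$. It converges to $\theta^\star$, and after a finite time its secant equals $(1,0,0,0,0)$.*

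The proof is in Appendix A.6. The flow predicts the correct limit, and its secant is eventually orthogonal to $e$. By Theorem 2(ii), locally averaged iterates deviate from this line, infinitely often, by a fixed fraction of their distance to $\theta^\star$. This is a statement about infinite horizons, and it does not conflict with approximations over a bounded range of rescaled times.

### 4.2 Convex problems at the critical step size

The loss (2) is not convex, and it does not decrease monotonically along the iterates. At the critical step size, neither feature is needed.

Call a polynomial $F$ *admissible* on a closed ball centered at $0$ if $\nabla F(0)=0$ and $0\prec\nabla^2F\prec2I$ at every other point of the ball. Such an $F$ is strictly convex and $L$-smooth on the ball, with $L=2$. For $\eta=2/L=1$, the derivative of the update has norm less than one away from $0$. Hence every trajectory in the ball converges to $0$, and its norm and loss both decrease.

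**Theorem 5 (Arbitrary dynamics of the secants).** *Take $\eta=1$.*

*(i) For every polynomial map $P:\mathbb R^k\to\mathbb R^k$, there is an admissible polynomial on a ball of $\mathbb R^{2k+2}$ with the following property. For every $\omega_0\in\mathbb R^k$, there is a trajectory along which the vector $\omega_t$ of ratios of $k$ fixed coordinates of $d_t$ to another fixed coordinate starts at $\omega_0$ and satisfies*
$$\omega_{t+1}=\omega_t+\gamma_tP(\omega_t),\qquad 0<\gamma_t=O(1/t).$$
*If $(\omega_t)$ is bounded, then $\gamma_t=\Theta(1/t)$.*

*(ii) There is an admissible polynomial of degree six on a ball of $\mathbb R^4$, and a nonempty open set of initializations, for which the secants converge along no arithmetic progression.*

In (i), the secants run an Euler scheme for $\dot\omega=P(\omega)$ with vanishing steps, over an infinite horizon whenever the scheme stays bounded. The proof is in Appendix B.

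## 5. Conclusion

Analyticity guarantees a limiting direction for the gradient flow. It does not do so for gradient descent, even up to periodicity and for almost every learning rate and initialization. A large learning rate can hold the iterates near a ridge of the loss, which they cross infinitely often while converging. Our construction uses two eigenvalues at the edge of stability. It remains open whether a failure for a whole interval of learning rates can occur at minimizers whose top eigenvalue is simple.

## Overview of the appendix

- Appendix A proves Theorem 2 and Proposition 4.
- Appendix B proves Theorem 5, with its own notation.

## Appendix A. Proof of main result

### A.1 Definitions and basic estimates

Since $\nabla F$ is homogeneous of degree three, $\sqrt\eta\,\theta_t$ is a trajectory with step size one. It therefore suffices to treat $\eta=1$. Throughout this appendix, **the constants in $O(\cdot)$ are absolute**, and $\varepsilon$ is small enough in terms of them. A prime denotes the value after one step.

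Define
$$u=w-2,\quad s_j=p_j-1,\quad \sigma=s_1+s_2,\quad a_j=2x_j^2,\quad b=u^3,\quad Y=\frac y{\varepsilon u}.$$
Then $v=u-\sigma$, $y=s_1-s_2$ and $\sigma^2+y^2=2\|s\|^2$. The partial derivatives of $h$ as a function of $(v,y)$ are
$$h_v=v^3-16v(y^2-\varepsilon^2v^2),\qquad h_y=16y\,(y^2/\varepsilon^2-v^2).$$
With $g_1=h_v-h_y$ and $g_2=h_v+h_y$, the update (1) gives exactly
$$u'=u-h_v,\qquad s_j'=s_j+g_j-p_ja_j,\qquad a_j'=(1+4s_j+2s_j^2)^2a_j. \tag{3}$$

For $a,b>0$, let $D(a,b)=a-b-b\log(a/b)\ge0$. Define the energy and the open set
$$E=4\|s\|^2+D(a_1,b)+D(a_2,b),\qquad \Omega_0=\{0<u<\varepsilon^3,\ a_1a_2>0,\ E<64\varepsilon^2u^2\}.$$

On $\Omega_0$ we have $\|s\|\le4\varepsilon u$. This inequality alone gives $|\sigma|\le6\varepsilon u$, $|Y|\le6$, and
$$h_v=u^3-3u^2\sigma+O(\varepsilon^2u^3),\qquad h_y=O(\varepsilon u^3),\qquad h_v,\,g_1,\,g_2=u^3(1+O(\varepsilon)). \tag{4}$$

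Since $\log z\le z/2$, we have $a\le2D(a,b)+2b$. Also, $b\log(b/a)=D(a,b)-a+b$. Hence, on $\Omega_0$,
$$a_j=O(\varepsilon^2u^2),\qquad |\log(a_j/b)|=O(\varepsilon^2/u),\qquad \|\theta-\theta^\star\|=u\,(1+O(\varepsilon^2)). \tag{5}$$

Finally, (3) and (4) give
$$\log(a_j'/a_j)=8s_j+O(s_j^2),\qquad a_j'-a_j=(8s_j+O(s_j^2))\,a_j,\qquad b'-b=-3u^2b\,(1+O(\varepsilon)). \tag{6}$$

### A.2 An invariant region at the edge of stability

Let $Q=u^2(u+\sigma)$, which is positive on $\Omega_0$, and let $R=u^2(a_1+a_2+b)$. The discretization errors in the energy have size $R$, and the decrease of $Q$ will absorb them.

**Lemma 6 (One step).** *There is an absolute constant $C_0>0$ such that, on $\Omega_0$,*
$$E'-E\le-3u^2E+46\varepsilon^2u^4+C_0R,\qquad Q'-Q\le-R/2 .$$

*Proof.* **Expansion of the energy.** By (3), (4) and (5),
$$4s_j'^2-4s_j^2=8s_j(g_j-a_j)-8s_j^2a_j+4(g_j-p_ja_j)^2=8s_j(g_j-a_j)+O(R).$$
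By (6),
$$D(a_j',b)-D(a_j,b)=(a_j'-a_j)-b\log(a_j'/a_j)=8s_j(a_j-b)+O(R).$$
We have $\partial_bD=\log(b/a)$ and $\partial_b^2D=1/b$. Taylor's formula and (6) give
$$
\begin{aligned}
D(a_j',b')-D(a_j',b)&=(b'-b)\log(b/a_j)+O(u^6)\\
&=-3u^2(1+O(\varepsilon))\big(D(a_j,b)-a_j+b\big)+O(u^6)\\
&=-3u^2D(a_j,b)+O(\varepsilon^3u^4)+O(R).
\end{aligned}
$$
When these identities are summed, the terms $8s_ja_j$ cancel:
$$E'-E=8\sum_js_j(g_j-b)-3u^2\sum_jD(a_j,b)+O(\varepsilon^3u^4)+O(R). \tag{7}$$

**The force term.** By (4) and $v^2=u^2(1+O(\varepsilon))$,
$$\sum_js_j(g_j-b)=\sigma(h_v-u^3)-yh_y=-3u^2\sigma^2+16\varepsilon^2u^4(Y^2-Y^4)+O(\varepsilon^3u^4).$$
For every real $Y$, we have $16(Y^2-Y^4)\le-3Y^2+361/64$. Therefore
$$8\sum_js_j(g_j-b)\le-48u^2\|s\|^2+\big(\tfrac{361}8+O(\varepsilon)\big)\varepsilon^2u^4 .$$
Since $361/8<46$ and $48\ge 3\cdot 4$, substituting in (7) proves the first claim.

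**The correction term.** We have $\sigma'=O(\varepsilon u)$ and $u'^2-u^2=O(u^4)$. Thus
$$Q'-Q=(b'-b)+u^2\Big(2h_v-\sum_jp_ja_j\Big)+(u'^2-u^2)\sigma'=-u^2b\,(1+O(\varepsilon))-u^2\sum_jp_ja_j,$$
which is at most $-R/2$. ∎

We now define
$$H=E+2C_0Q,\qquad \Omega=\{\theta\in\Omega_0:\ H<64\varepsilon^2u^2\}.$$
This set is open. It is nonempty, because it contains the points with $s=0$, $a_1=a_2=u^3$ and $u>0$ small.

**Lemma 7 (Confinement).** *The set $\Omega$ is invariant under the update. For every $\theta_0\in\Omega$ and $t\ge1$,*
$$u_t\le t^{-1/2},\qquad \sum_{k\ge t}a_{j,k}=O(u_t). \tag{8}$$
*Moreover, for all $t$ larger than a threshold depending on $\theta_0$,*
$$u_t^2=\frac{1+O(\varepsilon)}{2t}. \tag{9}$$

*Proof.* Let $\theta\in\Omega$. We have $6C_0u^2Q=O(u^5)\le\varepsilon^2u^4$, so Lemma 6 gives
$$H'\le H-3u^2E+46\varepsilon^2u^4\le(1-3u^2)H+47\varepsilon^2u^4<64\varepsilon^2u^2-145\varepsilon^2u^4 .$$
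On the other hand,
$$64\varepsilon^2u'^2=64\varepsilon^2u^2-128\varepsilon^2u^4(1+O(\varepsilon)).$$
Hence $H'<64\varepsilon^2u'^2$. We also have $0<u'<u$, $a_j'>0$ and $|\sigma'|<u'$. It follows that $Q'>0$ and $E'<H'$, so $\theta'\in\Omega$.

By (4), $u'^{-2}-u^{-2}=2+O(\varepsilon)$. This gives (9) and the first bound in (8). In particular, $u_t\to0$ and $s_{j,t}\to0$. Summing (3) and using $g_j\le2h_v=2(u-u')$, we obtain
$$\sum_{k\ge t}p_{j,k}a_{j,k}=s_{j,t}+\sum_{k\ge t}g_{j,k}\le3u_t .$$
Since $p_j\ge1/2$, this proves the second bound in (8). ∎

**Proof of Theorem 2(i).** Convergence and the bounds on the distance follow from (5) and (9). The Hessian at $\theta^\star$ is read from (2). On $\Omega$, we have $F=\frac12\sum_jp_j^2a_j+O(u^4)$. The two bounds on the loss then follow from (5) and (8). ∎

### A.3 A lower bound on the distance to the ridge

For a power of two $N$, let $I_N=\{N,\dots,2N-1\}$. Call $N$ *active* for a trajectory if
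$$\sum_{k\in I_N}u_k^2Y_k^2\ \ge\ \frac15\sum_{k\in I_N}u_k^2 .$$

**Lemma 8 (Volume expansion).** *For almost every $\theta_0\in\Omega$, infinitely many $N$ are active.*

*Proof.* Both $F$ and $\Omega$ are invariant under sign changes of $x_1$ and $x_2$. We may therefore work on $\Omega^+=\Omega\cap\{x_1,x_2>0\}$, with the map
$$T(\theta)=\Pi\,(\theta-\nabla F(\theta)),\qquad \Pi=\mathrm{diag}(1,1,1,-1,-1).$$
It sends $\Omega^+$ into itself and obeys (3). The ball of radius $2\varepsilon^3$ around $\theta^\star$ contains $\Omega$, and on this ball the derivative of $T$ is $I+O(\varepsilon^3)$. Hence $T$ is injective there.

We measure volume in the coordinates
$$z=(w,p_1,p_2,\xi_1,\xi_2),\qquad \xi_j=\log a_j.$$
This change of coordinates is a diffeomorphism on $\Omega^+$, so it preserves null sets.

**The Jacobian.** In these coordinates,
$$w'=w-\partial_wh,\qquad p_j'=p_j-\partial_{p_j}h-p_je^{\xi_j},\qquad \xi_j'=\xi_j+2\log(2p_j^2-1).$$
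The block $\partial\xi'/\partial\xi$ is the identity. Taking its Schur complement, the Jacobian determinant is
$$J=\det\big(I_3-\nabla^2h+\mathrm{diag}(0,\kappa_1,\kappa_2)\big),\qquad \kappa_j=a_j\Big(\frac{8p_j^2}{2p_j^2-1}-1\Big)>0,$$
where $\nabla^2h$ is taken with respect to $(w,p_1,p_2)$. On $\Omega$,
$$h_{vv}=u^2(3+O(\varepsilon)),\qquad h_{yy}=u^2(48Y^2-16+O(\varepsilon)),\qquad h_{vy}=O(\varepsilon u^2).$$
In particular, $I_3-\nabla^2h$ is positive definite, so $J\ge\det(I_3-\nabla^2h)$. The gradients of $v$ and $y$ are orthogonal, with squared norms $3$ and $2$. Hence $\mathrm{tr}\,\nabla^2h=3h_{vv}+2h_{yy}$, and
$$\log J\ \ge\ -\mathrm{tr}\,\nabla^2h+O(u^4)=u^2\big(23-96Y^2+O(\varepsilon)\big). \tag{10}$$

**The available volume.** Fix $u$. On $\Omega^+$, each $p_j$ lies in an interval of length $O(\varepsilon u)$. By (5), each $\xi_j$ lies in an interval of length $O(\varepsilon^2/u)$. The slice of $\Omega^+$ at $u$ therefore has volume $O(1)$.

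Let $J_t$ be the Jacobian determinant of $T^t$. By injectivity and (8),
$$\int_{\Omega^+}J_t\,dz=\mathrm{vol}\big(T^t\Omega^+\big)\le\mathrm{vol}\big(\Omega^+\cap\{u\le t^{-1/2}\}\big)=O(t^{-1/2}).$$
Thus $\sum_{t\ge1}J_t/t$ is integrable, and $J_t/t\to0$ almost everywhere.

**Conclusion.** Suppose that a trajectory has only finitely many active $N$. By (9) and (10), every large power of two $N$ satisfies
$$\log J_{2N}-\log J_N\ge\Big(23-\frac{96}5+O(\varepsilon)\Big)\sum_{k\in I_N}u_k^2\ \ge\ \frac32\log2 .$$
Then $J_N/N\to\infty$ along powers of two. This can happen only on a null set. ∎

### A.4 Excursions on both sides of the ridge

**Lemma 9.** *There is a power of two $M$, depending only on $\varepsilon$, with the following property. Let $\theta_0\in\Omega$, let $N$ be active and large enough, and split $I_N$ into $M$ intervals of equal length. Then $y_k\ge\varepsilon N^{-1/2}/800$ throughout one of them, and $y_k\le-\varepsilon N^{-1/2}/800$ throughout another.*

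*Proof.* Set $Z_k=\sqrt N\,y_k/\varepsilon=\sqrt N\,u_kY_k$, and write $\mathrm{avg}$ for the average over $I_N$. By (9), we have $1/(5N)\le u_k^2\le1/N$ for $N\le k\le2N$.

**Size.** We have $|Z_k|\le6$. Since $N$ is active,
$$\mathrm{avg}\,Z^2=\sum_{k\in I_N}u_k^2Y_k^2\ge\frac1{25}.$$
It follows that $\mathrm{avg}\,|Z|\ge1/150$.

**Balance.** We compare the accumulated attenuation of $x_1$ and $x_2$. By (6), one step changes $\log(a_1/a_2)$ by $8y+O(\varepsilon^2u^2)$. By (5), $\log(a_1/a_2)=O(\varepsilon^2\sqrt N)$ at times $N$ and $2N$. Therefore
$$\sum_{k\in I_N}y_k=O(\varepsilon^2\sqrt N),\qquad\text{that is,}\qquad \mathrm{avg}\,Z=O(\varepsilon).$$
The positive and negative parts of $Z$ thus satisfy $\mathrm{avg}\,Z^\pm\ge1/400$.

**Variation.** By (3), $|y'-y|\le2|h_y|+p_1a_1+p_2a_2$. By (4) and (8), the total variation of $Z$ on $I_N$ is at most $C_1/\varepsilon$, with $C_1$ absolute. Choose a power of two $M\ge800C_1/\varepsilon$, and call the intervals $K_1,\dots,K_M$. On each $K_i$, the function $Z^\pm$ is at most its minimum plus its variation. Hence
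$$\frac1{400}\le\mathrm{avg}\,Z^\pm\le\max_i\min_{K_i}Z^\pm+\frac{C_1}{\varepsilon M}\le\max_i\min_{K_i}Z^\pm+\frac1{800}.$$
This proves the claim for both signs. ∎

**Proof of Theorem 2(ii).** We have $\langle e,\theta_k-\theta^\star\rangle=y_k/\sqrt2$, and $\|\theta_k-\theta^\star\|\le2N^{-1/2}$ on $I_N$. On the two intervals of Lemma 9, this gives $\langle e,d_k\rangle\ge\varepsilon/2400$ and $\langle e,d_k\rangle\le-\varepsilon/2400$, respectively. Each interval consists of $N/M$ consecutive times and starts before $2N$. By Lemma 8, statement (ii) holds for any $c\le\min\{\varepsilon/2400,\,1/(4M)\}$. ∎

### A.5 Loss spikes

**Proof of Theorem 2(iii).** Let $N$ be large and active, and put $\rho=\varepsilon N^{-1/2}/3200$. By Lemma 9, there are $t\in I_N$ and $j\in\{1,2\}$ with $|s_{j,t}|\ge2\rho$. We drop the index $j$, and show that
$$a_k>\rho^2\quad\text{for some }k\in[N/2,3N]. \tag{11}$$
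This gives $F(\theta_k)\ge a_k/4\ge c/k$, after decreasing $c$ if necessary. Lemma 8 then completes the proof.

Suppose that (11) fails. We use three facts about the range $[N/2,3N]$.

- By (8), $|s_k|\le6\varepsilon N^{-1/2}$.
- By (4) and (9), $g_k\ge\frac12(7N)^{-3/2}$. The sum of $N/2$ such terms is at least $N^{-1/2}/80$.
- Consider a run of consecutive times in $[N/2,3N)$ on which $s_k\ge\rho$ throughout, or $s_k\le-\rho$ throughout. By (6), the increments $a_{k+1}-a_k$ have constant sign and modulus at least $4\rho a_k$. Telescoping gives $4\rho\sum a_k\le\rho^2$, so $\sum p_ka_k\le\rho/2$ over the run.

Suppose first that $s_t\ge2\rho$. If $s\ge\rho$ on $[t,k]$ with $k<3N$, then (3) gives
$$s_{k+1}\ge2\rho-\frac\rho2+\sum_{i=t}^kg_i\ge\rho .$$
By induction, this holds up to $k=3N-1$. Hence $s_{3N}\ge N^{-1/2}/80$, which contradicts the first fact.

Suppose now that $s_t\le-2\rho$. If $s\le-\rho$ on $[k+1,t]$ with $N/2\le k<t$, then
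$$s_k\le-2\rho+\frac\rho2+2\rho^2-\sum_{i=k}^{t-1}g_i\le-\rho .$$
By backward induction, $s_{N/2}\le-N^{-1/2}/80$. This is again a contradiction. ∎

### A.6 The constrained flow

**Proof of Proposition 4.** On the cone $\|s\|\le4\varepsilon u$, the estimates (4) hold, so $g_j>0$. The projected flow is therefore
$$\dot u=-h_v,\qquad \dot s_j=g_j\ \text{ if }s_j<0,\qquad \dot s_j=0\ \text{ if }s_j=0 .$$
While $s\ne0$, the norm $\|s\|$ decreases at rate at least $u^3/2$, and $u$ decreases at rate at most $2u^3$. The flow thus stays in the cone, and $u\ge(1-16\varepsilon)u(0)$ as long as $s\ne0$. It follows that $s$ reaches $0$ in finite time. Afterwards, $s$ remains $0$ and $u$ decreases to $0$. ∎

## Appendix B. Convex problems at the critical step size

### B.1 Embedding a vector field

Write $\theta=(x,y)\in\mathbb R^n\times\mathbb R^n$, and set $q=(y+x)/2$ and $p=(y-x)/2$. The reflection $\Pi(x,y)=(-x,y)$ exchanges $p$ and $q$.

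**Lemma 10.** *Let $m\ge2$, and let $W:\mathbb R^n\to\mathbb R^n$ be a homogeneous polynomial map of degree $2m+1$. There are $\mu,\delta>0$ and a homogeneous polynomial $\Phi$ of degree $2m+2$, invariant under $\Pi$, such that $F=\|x\|^2+\Phi$ is admissible on some ball and*
$$\Phi=-2\langle p,V(q)\rangle+(\text{terms of degree at least two in }p),\qquad V(q)=-\mu\|q\|^{2m}q+\delta W(q). \tag{12}$$

*Proof.* With $\alpha=\|x\|^2$ and $\beta=\|y\|^2$, define
$$\Phi_0=A(\beta^{m+1}-\alpha^{m+1})+\alpha^m\beta-\alpha\beta^m,\qquad \Phi=\Phi_0-2\delta\big(\langle p,W(q)\rangle+\langle q,W(p)\rangle\big).$$
Both are invariant under $\Pi$. At $p=0$, we have $\Phi_0=0$ and
$$\nabla_y\Phi_0=-\nabla_x\Phi_0=\mu\|q\|^{2m}q,\qquad \mu=2\big(A(m+1)+1-m\big).$$
Here $\mu>0$ for $A\ge1$. Since $\nabla_p=\nabla_y-\nabla_x$, this gives (12).

Because $m\ge2$, Young's inequality shows that for $A$ large,
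$$\nabla^2_{yy}\Phi_0\succeq\big(2A(m+1)\beta^m+2\alpha^m-2m(2m-1)\alpha\beta^{m-1}\big)I\succeq(\alpha^m+\beta^m)I .$$
By antisymmetry, $\nabla^2_{xx}\Phi_0\preceq-(\alpha^m+\beta^m)I$. For small $\delta$, there is thus $\nu>0$ with
$$\nabla^2_{yy}\Phi\succeq\nu\|\theta\|^{2m}I,\qquad \nabla^2_{xx}\Phi\preceq-\nu\|\theta\|^{2m}I .$$

All blocks of $\nabla^2\Phi$ are $O(\|\theta\|^{2m})$. Near the origin, each of $\nabla^2F$ and $2I-\nabla^2F$ therefore has one diagonal block close to $2I$. The Schur complement of that block is at least $\big(\nu\|\theta\|^{2m}-O(\|\theta\|^{4m})\big)I$. Both matrices are thus positive definite for small $\theta\ne0$. ∎

The update commutes with $\Pi$, so composing each step with $\Pi$ changes neither $y_t$ nor $\|\theta_t\|$. The composed step is $(x,y)\mapsto(x+\nabla_x\Phi,\ y-\nabla_y\Phi)$. Equivalently,
$$q'=q-\tfrac12\nabla_p\Phi,\qquad p'=p-\tfrac12\nabla_q\Phi. \tag{13}$$

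### B.2 Proof of Theorem 5

**Part (i).** Take $n=k+1$ and $m\ge2$ with $2m+1\ge\deg P$. Write $q=(r,\tilde q)\in\mathbb R\times\mathbb R^k$, and apply Lemma 10 to the homogeneous polynomial map
$$W(q)=\big(0,\ r^{2m+1}P(\tilde q/r)\big).$$
Shrink the ball so that $\mu\|q\|^{2m}\le1/2$ on it. Start from $p=0$ and $q=r_0(1,\omega_0)$, with $r_0>0$ small.

By (12) and (13), $p$ remains zero, so $y_t=q_t$, and $q'=q+V(q)$. Hence $r'=(1-\mu\|q\|^{2m})r$, and $\omega=\tilde q/r$ satisfies
$$\omega'=\omega+\gamma P(\omega),\qquad \gamma=\frac{\delta r^{2m}}{1-\mu\|q\|^{2m}} .$$
Since $\|q\|\ge r$, the quantity $r^{-2m}$ increases by at least $2m\mu$ at each step. Thus $\gamma_t=O(1/t)$. If $(\omega_t)$ is bounded, then $\|q_t\|=O(r_t)$, so these increments are also bounded above. In that case $\gamma_t=\Theta(1/t)$.

**Part (ii).** Identify $\mathbb R^2$ with $\mathbb C$, and take $m=2$ and $W(q)=i|q|^4q$. Then $V(q)=\lambda|q|^4q$ with $\lambda=-\mu+i\delta$. Let $\zeta=p/q$. The transpose of the real derivative of $V$ satisfies
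$$DV(q)^\top p=|q|^4q\,\big(\bar\lambda\zeta+4\,\mathrm{Re}(\bar\lambda\zeta)\big).$$
For $|\zeta|\le1$ and $q$ small, (12) and (13) therefore give
$$q'=q\big(1+|q|^4(\lambda+O(|\zeta|))\big),\qquad \zeta'=\zeta+|q|^4\big(B\zeta+O(|\zeta|^2+|q|^4|\zeta|)\big), \tag{14}$$
where $B\zeta=(\bar\lambda-\lambda)\zeta+4\,\mathrm{Re}(\bar\lambda\zeta)$. In real coordinates,
$$B=\begin{pmatrix}-4\mu&6\delta\\-2\delta&0\end{pmatrix}.$$

This matrix has negative trace and positive determinant. Hence there are an inner product $\langle\cdot,\cdot\rangle_*$ and $\tau>0$ such that $\langle\zeta,B\zeta\rangle_*\le-\tau|\zeta|_*^2$ for all $\zeta$. By (14), $|\zeta'|_*\le|\zeta|_*$ whenever $|\zeta|_*$ and $\|\theta\|$ are small. The norm $\|\theta\|$ also decreases. For small $\rho>0$, the nonempty open set
$$\{q\ne0,\ |\zeta|_*<\rho,\ \|\theta\|<\rho\}$$
is thus invariant.

On this set, with $\rho$ small enough, (14) shows that $\arg q$ increases at each step by an amount between $\delta|q|^4/2$ and $2\delta|q|^4$. Since $q_t\to0$ and $|q'|\ge|q|(1-O(|q|^4))$, we have $\sum_t|q_t|^4=\infty$.

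Now $y_t=q_t(1+\zeta_t)$, with $\zeta_t$ small and $\zeta_{t+1}-\zeta_t\to0$. Hence the argument of $y_t$ tends to infinity, with increments tending to zero. Along any arithmetic progression, $y_t/|y_t|$ therefore accumulates on the whole unit circle. Since $|y_t|/\|\theta_t\|$ is bounded away from zero, the secants do not converge along that progression. ∎
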